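\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tO}{\tilde{\mathcal O}}

\title{Provably Optimal Model-Free Multi-Agent Reinforcement Learning with Decentralized Sample Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that learn the same task can help one another by passing samples to nearby agents. We determine how much model-free learners can gain in this way. We consider agents in a tabular episodic Markov decision process with $S$ states, $A$ actions and horizon $H$, each of which sees only the raw transitions generated within $\gamma$ hops of it. The natural method, optimistic $Q$-learning run on every sample received, can be far worse than not communicating. On every connected network, and for every $\gamma$ strictly between zero and the diameter, its regret can be linear. This disproves a regret bound of Lidard, Madhushani and Leonard. We give a model-free algorithm that uses the same messages, needs no knowledge of the network structure, and has group regret $\tO(\sqrt{\alpha H^3SAN})$ over $N$ episodes, plus a term polylogarithmic in $N$. Here $\alpha$ is the independence number of the $\gamma$-th power of the network. When participation is arbitrary, this rate is minimax optimal on every network, even among algorithms with unlimited memory.
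\end{abstract}

\section{Introduction and Related Work}

In cooperative multi-agent reinforcement learning (MARL), several agents face the same unknown environment and try to learn it faster together than alone. Their performance is measured by \emph{group regret}, the total reward lost to suboptimal behavior. Their storage is measured by \emph{space complexity}. A \emph{model-free} agent keeps tables of values and does not store a transition model, whose size is quadratic in the number of states.

The simplest way to cooperate without a central controller is to share samples with neighbors. No agent has to know the network or agree with the others on a policy. Since $Q$-learning is an off-policy method, it seems well suited to this arrangement: an agent can treat a neighbor's transition as one of its own.

The difficulty lies in exploration. Over $K$ episodes, a single agent running $Q$-learning with Hoeffding bonuses has regret $\tO(\sqrt{H^5SAK})$ \cite{jin}, where $\tO$ hides logarithmic factors. Variance reduction improves this to $\tO(\sqrt{H^3SAK})$ \cite{zzj,li}, which is optimal \cite{domingues}. Lidard, Madhushani and Leonard \cite{lml} run the method of \cite{jin} on $M$ agents that forward samples for $\gamma$ hops along a graph $G$. They state a group regret of $\tO(\sqrt{MH^5SAK})$. Their detailed bound has a further factor $\sqrt{\bar\chi(G_\gamma)}$, where $\bar\chi(G_\gamma)$ is the clique covering number of the power graph. They leave open a lower bound and a minimax-optimal algorithm.

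When neighborhoods overlap, however, an agent receives samples from agents that know things it does not. A neighbor may keep entering a state that the agent overvalues, and never take the action that would expose the error. The agent then averages many inflated targets and is slow to forget them. We therefore ask: can model-free agents benefit fully from shared samples on a general network, and which property of the network determines the benefit?

Existing model-free guarantees in the federated setting avoid this problem by keeping one table at a server. Zheng et al.\ obtain a linear speedup \cite{fedq} and then the optimal rate \cite{fedqadv}. Zhang et al.\ reach that rate after $\tO(MH^{10}SA)$ steps per agent \cite{fedqes}. The methods of \cite{dubey,min,labbi} also use a server. Maity et al.\ study consensus-based $Q$-learning on networks and bound estimation error, not regret \cite{maity}. Dann et al.\ prove graph-dependent regret bounds for one agent with side observations \cite{dann}. Their learner stores the model, so the order in which samples arrive does not matter to it. In online learning without states, the independence number governs cooperation between neighbors under random activations \cite{ccm}. Experiments have found that $Q$-learning gains less from shared experience than actor-critic methods do \cite{seac}, and that deep $Q$-learners learn poorly from another agent's data \cite{tandem}.

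This paper makes three contributions. (1) We give a model-free algorithm with group regret $\tO(\sqrt{\alpha(G_\gamma)MH^3SAK})$ plus a lower-order term (Theorem~\ref{thm:main}). Compared with the detailed bound claimed in \cite{lml}, it saves a factor $H$ and replaces the clique covering number by the independence number. (2) We show that its rate is optimal on every network when agents may sit out episodes (Theorem~\ref{thm:lower}). (3) We show that the algorithm of \cite{lml} can have linear regret, and nearly linear regret even with fixed initial states, so that both forms of its bound are false (Theorems~\ref{thm:linear} and~\ref{thm:fixed}). To our knowledge, Theorem~\ref{thm:main} is the first minimax-optimal regret bound for model-free agents that share only samples over a general network.

\section{Mathematical Preliminaries}

We use the parallel setting of \cite{lml}. Each of $M$ agents interacts with an independent copy of one episodic Markov decision process (MDP). The MDP has $S$ states, $A$ actions, horizon $H\ge2$, unknown kernels $\PP_h$, and unknown deterministic rewards $r_h\in[0,1]$. Its optimal value functions are $V^*_h$ and $Q^*_h$, with $V^*_{H+1}=0$.

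For a \emph{triple} $z=(h,x,a)$ we write $r(z)=r_h(x,a)$ and $Q^*(z)=Q_h^*(x,a)$. The mean and variance of a function $f$ under $\PP_h(\cdot\mid x,a)$ are $\PP_zf$ and $\mathbb V_zf$. We put
\[
\sigma_z^2=\mathbb V_zV^*_{h+1},\qquad \Delta(z)=V_h^*(x)-Q^*(z).
\]

Learning lasts $K$ rounds. Before each round, an adversary who sees the past chooses which agents are \emph{active} and gives each an initial state. Each active agent $m$ plays one episode with a policy $\pi_{m,k}$. The setting of \cite{lml} is the case in which all agents are always active.

The agents are the vertices of an undirected graph $G$. Two distinct agents are adjacent in the power graph $G_\gamma$ if their distance in $G$ is at most $\gamma$.

\begin{assumption}\label{as:mp}\normalfont
(Message passing). At the end of each round, every agent, active or not, observes the episodes just played by itself and by its neighbors in $G_\gamma$. An episode consists of its states, actions and rewards. Nothing else is communicated.
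\end{assumption}

The regret of agent $m$ and of a set $U$ of agents are
\[
\Reg_m=\sum_{k:\ m\text{ active}}(V_1^*-V_1^{\pi_{m,k}})(x^k_{m,1}),\qquad
\Reg_U=\sum_{m\in U}\Reg_m .
\]
Let $K_m$ be the number of episodes that $m$ plays, and let $N_U=\sum_{m\in U}K_m$. Let $\alpha(U)$ be the largest number of agents in $U$ that are pairwise nonadjacent in $G_\gamma$. For the whole group we write $\Reg_G$, $N$ and $\alpha=\alpha(G_\gamma)$.

Given a failure probability $p\in(0,1)$, put $\iota=\log(4SAHMK/p)$. The notation $f\lesssim g$ means $f\le C\iota^{C}g$ for an absolute constant $C$.

\section{MARL with Shared Samples}

\subsection{Algorithm}

For any fixed \emph{reference} function $R$,
\[
\PP_zV=\PP_zR+\PP_z(V-R).
\]
This decomposition is a standard tool for variance reduction \cite{sidford,zzj}, and we take the stage lengths below from \cite{zzj}. What is new is the way the data are used. An agent estimates $\PP_zR$ from all the samples it observes. It estimates $\PP_z(V-R)$, the only term involving its optimistic values $V$, from its own samples alone.

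The private estimate is accurate when $V$ and $R$ are both close to $V^*$. The usual reference, a copy of $V$, is unsuitable, because $V$ remains inflated at states that only the neighbors visit. We use the \emph{returns} of the observed episodes instead. They approach $V^*$ because the neighbors are themselves learning.

The following definitions refer to one agent, whose index we suppress. Observed episodes are ordered by round and then by agent.

\begin{definition}(References).
Let $\nu_h^k(x)$ be the number of episodes observed before round $k$ that visit $x$ at step $h$. Define $\nu^k(z)$ in the same way for a triple. If $2^i\le\nu^k_h(x)<2^{i+1}$, then $R_h^k(x)$ is the average, over the first $2^i$ such episodes, of the total reward in steps $h,\dots,H$. We set $R_h^k(x)=0$ if $\nu_h^k(x)=0$ or $h=H+1$.
\end{definition}

\begin{definition}(Blocks of observed samples).
Number the observed samples of $z=(h,x,a)$ as $1,2,\dots$. For $i\ge0$, samples $2^i,\dots,2^{i+1}-1$ form a \emph{block} $B$ of size $|B|=2^i$. If its first sample comes from round $k$, its reference is $R_B=R^k_{h+1}$. Once $B$ is complete, $\mu_B$ and $s_B^2$ are the mean and variance of $R_B$ under the empirical distribution of its next states.
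\end{definition}

\begin{definition}(Stages of own samples).
The agent's own visits to $z$ are divided into consecutive \emph{stages} $j=0,1,\dots$ of lengths $n_0=H$ and $n_{j+1}=\lfloor(1+1/H)n_j\rfloor$. At the end of the round that completes stage $j-1$, stage $j$ is assigned the latest complete block $B$ of $z$. If the $i$-th visit of stage $j\ge1$ occurs in round $k_i$ and leads to $y_i$, the agent records
\[
Y_i=(V_{h+1}^{k_i}-R_B)(y_i).
\]
Here $Q^k$ is the agent's table at the start of round $k$, $V^k_h(x)=\max\{0,\max_aQ^k(h,x,a)\}$, and $V^k_{H+1}=0$.
\end{definition}

When a stage $j\ge1$ ends, the agent performs the update
\begin{equation}\label{eq:update}
Q(z)\gets\min\Big\{Q(z),\ r(z)+\mu_B+\frac1{n_j}\sum_iY_i+b\Big\},\qquad
b=c\Bigg(\sqrt{\frac{\iota s_B^2}{|B|}}+\frac{\sqrt{\iota\sum_iY_i^2}+H\iota}{n_j}\Bigg),
\end{equation}
where $c$ is a sufficiently large absolute constant.

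\begin{algorithm}[h]
\caption{$Q$-learning with references from shared returns (one agent)}\label{alg}
\begin{algorithmic}[1]
\State $Q(z)\gets H$ for all $z$.
\For{round $k=1,\dots,K$}
\State If active, play one episode greedily with respect to $Q$ and record the values $Y_i$.
\State Use the episodes observed in this round to update blocks and references.
\For{each $z$ whose current stage $j$ was completed in this round}
\State If $j\ge1$, apply \eqref{eq:update}.
\State Assign the latest complete block of $z$ to stage $j+1$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Each value $R_h^k(x)$ changes $\mathcal O(\log(MK))$ times. The agent stores these values with their time stamps, so one round number suffices to specify $R_B$. Each triple needs only running sums for its current stage and for three blocks: the current one, the latest complete one and the assigned one. Apart from incoming messages, the agent thus stores $\mathcal O(SAH+SH\log(MK))$ numbers. It uses neither $G$ nor $\gamma$, and it uses $M$ only inside $\iota$.

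We record some facts about the schedule. Let $t_j=n_0+\dots+n_{j-1}$. After $\nu\ge1$ observed samples, the latest complete block has size at least $\nu/4$. Hence the block assigned to stage $j\ge1$ satisfies
\begin{equation}\label{eq:size}
|B|\ge t_j/4\ge n_j/8 .
\end{equation}
Since $n_{j+1}\ge(1+\frac1{2H})n_j$, each triple has $\mathcal O(H\iota)$ stages. Since $t_{j+1}\le3t_j$, we have $n_j/t_j\le3\log(t_{j+1}/t_j)$, and so
\begin{equation}\label{eq:harm}
\sum_{j\ge1:\ t_{j+1}\le K}n_j/t_j\le3\log K .
\end{equation}

\subsection{Convergence proof}

The proof has two passes. Lemmas~\ref{lem:opt} and~\ref{lem:rec} show that each agent learns at a crude rate, however poor its references are. Lemma~\ref{lem:ref} applies this crude rate to the neighbors and concludes that the references are accurate. Lemma~\ref{lem:graph} then accounts for the network.

\begin{definition}(Reference error).
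For a block $B$ of $z=(h,x,a)$, let $\rho_B^2=\PP_z[(R_B-V^*_{h+1})^2]$.
\end{definition}

\begin{definition}(Loss after a state).
For an episode with triples $z_1,\dots,z_H$, let $g_h=\sum_{h'\ge h}\Delta(z_{h'})$. Let $D_h(y)=H^3+\sum g_h^2$, where the sum is over all episodes, of all agents, that visit $y$ at step $h$.
\end{definition}

We use one standard concentration inequality throughout.

\begin{lemma}\label{lem:conc}\normalfont(Concentration).
Let $Z_1,\dots,Z_n$ be adapted to a filtration, with $|Z_i|\le\zeta$ and conditional means $\bar Z_i$. Let $0<\delta\le1/2$ and $L=\log(2n/\delta)$. With probability at least $1-\delta$, for all $l\le n$,
\[
\Big|\sum_{i\le l}(Z_i-\bar Z_i)\Big|\le3\sqrt{L\sum_{i\le l}Z_i^2}+4\zeta L .
\]
If all $Z_i\ge0$, then on this event each of $\sum_{i\le l}Z_i$ and $\sum_{i\le l}\bar Z_i$ is at most twice the other plus $17\zeta L$.
\end{lemma}

\begin{proof}
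For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Thus $\exp\sum_{i\le l}(\lambda(Z_i-\bar Z_i)-\lambda^2Z_i^2)$ is a supermartingale when $|\lambda|\le1/(2\zeta)$. Apply Ville's inequality to $\lambda=\pm2^{-j}/\zeta$ for $1\le j\le n$. With probability at least $1-\delta$, the deviation is at most $L/|\lambda|+|\lambda|\sum Z_i^2$ for all these $\lambda$ and all $l$. Choose the largest such $\lambda$ not exceeding $\min\{1/(2\zeta),(L/\sum Z_i^2)^{1/2}\}$. For the last claim, use $3\sqrt{L\zeta\sum Z_i}\le\frac12\sum Z_i+\frac92\zeta L$.
\end{proof}

\begin{lemma}\label{lem:good}\normalfont(Good event).
There is an absolute constant $C$, independent of $c$, such that with probability at least $1-p$ the following hold for every agent $m$.

(a) For every complete block $B$ of a triple $z$,
\[
|\mu_B-\PP_zR_B|\le C\Big(\sqrt{\iota s_B^2/|B|}+H\iota/|B|\Big),\qquad
s_B\lesssim\sigma_z+\rho_B+H/\sqrt{|B|}.
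\]

(b) For every complete stage $j\ge1$ of $z$ with block $B$, writing $W_i=(V^*_{h+1}-R_B)(y_i)$,
\begin{align*}
\Big|\sum_i\big(Y_i-\PP_z(V^{k_i}_{h+1}-R_B)\big)\Big|&\le C\Big(\sqrt{\iota\textstyle\sum_iY_i^2}+H\iota\Big),\\
\Big|\sum_i\big(W_i-\PP_z(V^*_{h+1}-R_B)\big)\Big|+\sqrt{\textstyle\sum_iW_i^2}&\lesssim\sqrt{n_j}\,\rho_B+H .
\end{align*}

(c) For all $h<H$, $k$ and $y$, with $\Lambda^k_h(y)=\sum_{x,a}\nu^k(h,x,a)\PP_h(y\mid x,a)$,
\[
\big(R^k_{h+1}(y)-V^*_{h+1}(y)\big)^2\lesssim\frac{D_{h+1}(y)}{1+\Lambda_h^k(y)} .
\]

(d) With sums over all of the agent's own visits $z$,
\[
\Reg_m\lesssim H^2+\sum\Delta(z),\qquad \sum\sigma_z^2\lesssim H^2K_m+H^3 .
\]
\end{lemma}

\begin{proof}
Reveal the transitions one at a time, ordered by round, agent and step. Given the past, a transition from $z$ has law $\PP_z$. Before it is revealed, we know which blocks and stage it belongs to, their references, and the current tables. We may therefore apply Lemma~\ref{lem:conc} to any block or stage, setting $Z_i=0$ for the other transitions. We make polynomially many applications in $S,A,H,M,K$, so a union bound allows $L=\mathcal O(\iota)$.

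(a) Take $Z=R_B(y)-\PP_zR_B$, where $y$ is the next state, and put $d=|\mu_B-\PP_zR_B|\le H$. Then $\sum Z^2=|B|(s_B^2+d^2)$, so
\[
d\le3(s_B+d)\sqrt{L/|B|}+4HL/|B| .
\]
The first bound follows because $3d\sqrt{L/|B|}\le d/2+\frac92HL/|B|$. Applying the lemma to $Z^2$ gives $s_B^2\lesssim\mathbb V_zR_B+H^2/|B|$. Finally, $\sqrt{\mathbb V_zR_B}\le\sigma_z+\rho_B$.

(b) Apply the lemma to $Y_i$, $W_i$ and $W_i^2$.

(c) Along an episode put $\xi_{h'}=V^*_{h'+1}(x_{h'+1})-\PP_{z_{h'}}V^*_{h'+1}$. By the Bellman equation, if $x_{h+1}=y$, the total reward in steps $h+1,\dots,H$ equals
\[
V^*_{h+1}(y)-g_{h+1}+\sum_{h'>h}\xi_{h'} .
\]
The first $\ell$ observed episodes with $x_{h+1}=y$ contribute at most $H\ell$ terms $\xi_{h'}$. These terms are selected predictably, have conditional mean zero and are bounded by $H$. Their sum is thus $\lesssim\sqrt{H^3\ell}$ in absolute value. By Cauchy--Schwarz for the terms $g_{h+1}$, the average return has squared error $\lesssim D_{h+1}(y)/\ell$. This proves (c) with $\nu^k_{h+1}(y)$ in place of $\Lambda_h^k(y)$, the case $\nu^k_{h+1}(y)=0$ being trivial. Applying the lemma to the indicator that an observed step-$h$ transition lands in $y$ gives $\Lambda_h^k(y)\lesssim1+\nu^k_{h+1}(y)$.

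(d) Apply the lemma episode by episode. The variable $g_1\in[0,H^2]$ has conditional mean equal to the regret of the episode. The variable $\sum_h\sigma^2_{z_h}$ lies in $[0,H^3]$. Since $V_h^*(x_h)-\PP_{z_h}V^*_{h+1}=r(z_h)+\Delta(z_h)\ge0$, its conditional mean is at most
\[
\EE\sum_h\big[V_h^*(x_h)^2-(\PP_{z_h}V^*_{h+1})^2\big]\le2H\,\EE\sum_h[r(z_h)+\Delta(z_h)]=2HV_1^*(x_1)\le2H^2. \qedhere
\]
\end{proof}

From now until the end of the proof of Theorem~\ref{thm:main}, we work on this event.

\begin{lemma}\label{lem:opt}\normalfont(Optimism and error of a stage).
Every agent has $Q^k\ge Q^*$ for all $k$. At all times after a stage $j\ge1$ of $z$ is complete,
\[
Q(z)-Q^*(z)\le\frac1{n_j}\sum_i\varphi_i+\beta_{z,j},
\]
where $\varphi_i=(V^{k_i}_{h+1}-V^*_{h+1})(y_i)$ and
\begin{equation}\label{eq:beta}
\beta_{z,j}\lesssim\frac{\sigma_z}{\sqrt{|B|}}+\frac{\rho_B}{\sqrt{n_j}}+\frac{H+\sqrt{\sum_i\varphi_i^2}}{n_j}\lesssim\frac H{\sqrt{n_j}} .
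\end{equation}
\end{lemma}

\begin{proof}
Optimism holds initially. Suppose it holds up to a given update. By Lemma~\ref{lem:good}(a,b) and \eqref{eq:size}, taking $c\ge9C$ gives
\[
\mu_B+\frac1{n_j}\sum_iY_i+b\ge\frac1{n_j}\sum_i\PP_zV^{k_i}_{h+1}\ge\PP_zV^*_{h+1}.
\]
So the update preserves optimism, and $0\le\varphi_i\le H$.

Since $Y_i=W_i+\varphi_i$ and $Q(z)$ never increases, the upper bound holds with
\[
\beta_{z,j}=|\mu_B-\PP_zR_B|+\Big|\frac1{n_j}\sum_iW_i-\PP_z(V^*_{h+1}-R_B)\Big|+b .
\]
Now \eqref{eq:beta} follows from Lemma~\ref{lem:good}(a,b), from \eqref{eq:size}, and from $\sqrt{\sum Y_i^2}\le\sqrt{\sum W_i^2}+\sqrt{\sum\varphi_i^2}$.
\end{proof}

Fix an agent, and let $z_h^k=(h,x_h^k,a_h^k)$ be its triple at step $h$ of round $k$. We define three nonnegative vectors indexed by the rounds in which it is active. The first two are
\[
\phi_h(k)=(V_h^k-V_h^*)(x_h^k),\qquad \Delta_h(k)=\Delta(z_h^k).
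\]
The third has $e_h(k)=H$ if the visit lies in stage $0$ or $1$, and $e_h(k)=\beta_{z_h^k,j}$ if it lies in stage $j+1\ge2$.

\begin{lemma}\label{lem:rec}\normalfont(Cumulative error of one agent).
We have $\sum_h\|\Delta_h\|_1\le3\sum_h\|e_h\|_1$. Moreover, for every $h$,
\[
\|e_h\|_2^2\lesssim H^3SA,\qquad \|\phi_h\|_2^2+\sum_{h'\ge h}\|\Delta_{h'}\|_2^2\lesssim H^5SA .
\]
\end{lemma}

\begin{proof}
Put $\kappa=1+1/H$. The agent is greedy, so $\phi_h(k)+\Delta_h(k)=(Q^k-Q^*)(z_h^k)$. Lemma~\ref{lem:opt} gives the coordinatewise inequality
\begin{equation}\label{eq:rec}
\phi_h+\Delta_h\le e_h+\Pi_h\phi_{h+1},\qquad \phi_{H+1}=0 .
\end{equation}
Row $k$ of the matrix $\Pi_h$ averages over the rounds of the preceding stage of $z_h^k$, and is zero for visits in stages $0$ and $1$. Row sums are at most $1$, and column sums are at most $\max_jn_{j+1}/n_j\le\kappa$.

Summing \eqref{eq:rec} gives $\|\phi_h\|_1+\|\Delta_h\|_1\le\|e_h\|_1+\kappa\|\phi_{h+1}\|_1$. Multiply by $\kappa^{h-1}\le3$ and sum over $h$ to obtain the first claim.

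For each triple, stages $0$ and $1$ contribute at most $3H^3$ to $\|e_h\|_2^2$. Each of its $\mathcal O(H\iota)$ later stages contributes at most $2n_j\beta_{z,j}^2\lesssim H^2$. This proves the second claim.

By Jensen's inequality, $\|\Pi_h\phi_{h+1}\|_2^2\le\kappa\|\phi_{h+1}\|_2^2$. Square \eqref{eq:rec} and use $(a+b)^2\le(1+H)a^2+\kappa b^2$ to get
\[
\|\phi_h\|_2^2+\|\Delta_h\|_2^2\le(1+H)\|e_h\|_2^2+\kappa^2\|\phi_{h+1}\|_2^2 .
\]
Multiply the inequality for step $h'$ by $\kappa^{2(h'-h)}\le8$ and sum over $h'\ge h$ to obtain the last claim.
\end{proof}

The bound on squared errors does not grow with the number of episodes, apart from logarithms. This is what makes the neighbors' returns useful.

\begin{lemma}\label{lem:ref}\normalfont(Accuracy of the references).
If all agents run Algorithm~\ref{alg}, then for every agent and every step $h$,
\[
\sum_B|B|\rho_B^2\lesssim MH^6SA,
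\]
where the sum is over the agent's complete blocks of all triples at step $h$.
\end{lemma}

\begin{proof}
For $h=H$ every $\rho_B$ is zero, so let $h<H$. We have $g_{h+1}^2\le H\sum_{h'>h}\Delta(z_{h'})^2$. Applying Lemma~\ref{lem:rec} to each of the $M$ agents gives
\begin{equation}\label{eq:D}
\sum_yD_{h+1}(y)\lesssim MH^6SA .
\end{equation}

Blocks of size less than $2M$ contribute at most $4MH^2SA$ in total. Fix a size $\ell=2^i\ge2M$. List the complete blocks of that size as $B_1,B_2,\dots$ in order of their starting rounds $k_1\le k_2\le\cdots$. They belong to distinct triples $z_1,z_2,\dots$.

Sample number $\ell$ of $z_j$ arrives in round $k_j$, and a round supplies at most $M$ samples of a triple. Hence $\nu^{k_j}(z_j)\ge\ell/2$. With $a_j(y)=\frac\ell2\PP_{z_j}(y)$, it follows that $\Lambda_h^{k_j}(y)\ge a_1(y)+\dots+a_j(y)$. Lemma~\ref{lem:good}(c) now gives
\[
\sum_j\ell\rho_{B_j}^2\lesssim\sum_yD_{h+1}(y)\sum_j\frac{a_j(y)}{1+a_1(y)+\dots+a_j(y)}\le\log(1+MK)\sum_yD_{h+1}(y).
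\]
Use \eqref{eq:D} and sum over the $\mathcal O(\iota)$ sizes.
\end{proof}

The next lemma is a counting argument of the kind used for feedback graphs \cite{dann}. Write $B_{m,z,j}$ for the block that agent $m$ assigns to stage $j$ of $z$.

\begin{lemma}\label{lem:graph}\normalfont(Independence bound on block sizes).
For every set $U$ of agents,
\[
\Phi_U:=\sum_{m\in U}\sum_z\ \sum_{j\ge1\text{ complete}}\frac{n_j}{|B_{m,z,j}|}\lesssim\alpha(U)HSA .
\]
\end{lemma}

\begin{proof}
Fix $z$ and $j$. Order the agents of $U$ that complete stage $j-1$ of $z$ by the round in which they do so, breaking ties arbitrarily. Let $d_m$ be one plus the number of neighbors of $m$ in $G_\gamma$ that precede it. When $m$ chooses its block, it has observed at least $t_j$ samples from itself and from each of these neighbors. Hence $|B_{m,z,j}|\ge d_mt_j/4$.

For any integer $d$, the agents with $d_m\le d$ can be properly colored with $d$ colors, greedily in this order. There are therefore at most $d\,\alpha(U)$ of them. So the $l$-th smallest $d_m$ is at least $l/\alpha(U)$, and $\sum_m1/d_m\le\alpha(U)(1+\log M)$. Sum over $j$ using \eqref{eq:harm}, and then over the $HSA$ triples.
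\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}\normalfont(Regret bound with shared samples).
Suppose Assumption~\ref{as:mp} holds and all agents run Algorithm~\ref{alg}. With probability at least $1-p$, simultaneously for all sets $U$ of agents,
\begin{equation}\label{eq:main}
\Reg_U\lesssim\sqrt{\alpha(U)H^3SAN_U}+\sqrt{\alpha(U)|U|M}\,H^{9/2}SA .
\end{equation}
In particular,
\[
\Reg_G\lesssim\sqrt{\alpha H^3SAN}+\sqrt\alpha\,MH^{9/2}SA .
\]
Moreover, an agent $m$ that runs Algorithm~\ref{alg} has $\Reg_m\lesssim\sqrt{H^5SAK_m}$ with probability at least $1-p$, whatever policies the other agents follow.
\end{theorem}

\begin{proof}
Let $\sum'$ denote a sum over the complete stages $(m,z,j)$ with $m\in U$ and $j\ge1$. Each $\beta_{z,j}$ appears in at most $2n_j$ coordinates of $e_h$. Lemmas~\ref{lem:good}(d) and~\ref{lem:rec} therefore give
\[
\Reg_U\lesssim|U|H^3SA+{\sum}'n_j\beta_{z,j}.
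\]
We bound the contributions of the three terms of \eqref{eq:beta}, using Cauchy--Schwarz each time.

For the first term, Lemmas~\ref{lem:good}(d) and~\ref{lem:graph} give
\[
{\sum}'\frac{n_j\sigma_z}{\sqrt{|B|}}\le\sqrt{\Phi_U{\sum}'n_j\sigma_z^2}\lesssim\sqrt{\alpha(U)HSA\,(H^2N_U+|U|H^3)} .
\]

For the second term, each block is assigned to $\mathcal O(H\iota)$ stages. Summing Lemma~\ref{lem:ref} over $H$ steps and $|U|$ agents gives $\sum'|B|\rho_B^2\lesssim|U|MH^8SA$. Hence
\[
{\sum}'\sqrt{n_j}\,\rho_B\le\sqrt{\Phi_U{\sum}'|B|\rho_B^2}\lesssim\sqrt{\alpha(U)|U|M}\,H^{9/2}SA .
\]

For the third term, each agent has $\lesssim H^2SA$ stages. Over these stages the values $\varphi_i^2$ sum to at most $\sum_h\|\phi_{h+1}\|_2^2\lesssim H^6SA$. Hence
\[
{\sum}'\Big(H+\sqrt{\textstyle\sum_i\varphi_i^2}\Big)\lesssim|U|H^4SA .
\]
Adding these bounds proves \eqref{eq:main}.

For the last claim, the proofs of Lemmas~\ref{lem:good}--\ref{lem:rec} for agent $m$ make no assumption on the other agents' policies. They give $\Reg_m\lesssim H^2+\sqrt{K_m}\sum_h\|e_h\|_2\lesssim\sqrt{H^5SAK_m}$ when $K_m\ge1$.
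\end{proof}

For the converse we use the following result of Domingues et al.\ \cite[Theorem 9]{domingues}. Suppose that
\begin{equation}\label{eq:cond}
S\ge6,\quad A\ge2,\quad S=3+\frac{A^d-1}{A-1}\ \text{ for an integer } d\le H/3,\quad K\ge HSA .
\end{equation}
Then every randomized single-agent algorithm has expected regret at least $c_0\sqrt{H^3SAK}$ over $K$ episodes on some MDP with a fixed initial state, where $c_0=1/(48\sqrt6)$. We combine this with the device of activating an independent set, as in \cite{ccm}.

\begin{theorem}\label{thm:lower}\normalfont(Matching lower bound).
Assume \eqref{eq:cond} and fix any $G$ and $\gamma$. There is a schedule with $N=\alpha K$ episodes under which every algorithm obeying Assumption~\ref{as:mp} has, on some MDP,
\[
\EE\,\Reg_G\ge c_0\sqrt{\alpha H^3SAN}.
\]
This holds even if the agents know $G$ and the schedule and have unlimited memory.
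\end{theorem}

\begin{proof}
In every round, activate the same maximum independent set $I$ of $G_\gamma$. An agent in $I$ observes only its own episodes, so it runs a single-agent algorithm. Choosing a member of $I$ uniformly at random and running its algorithm is again a single-agent algorithm. On each MDP its expected regret is $\EE\,\Reg_G/\alpha$. On some MDP this is at least $c_0\sqrt{H^3SAK}$.
\end{proof}

Thus, under \eqref{eq:cond}, the minimax group regret over $N=\alpha K\ge M^2H^6SA$ episodes is $\sqrt{\alpha H^3SAN}$ up to logarithmic factors, and model-free agents attain it.

\begin{remark}(On network structure and message life).
We always have $\alpha(G_\gamma)\le\bar\chi(G_\gamma)$, and the gap can be large. For almost all graphs on $M$ vertices and $\gamma=1$, we have $\alpha=\mathcal O(\log M)$ and $\bar\chi=\Omega(M/\log M)$. A clique covering bound then promises almost no gain, while Theorem~\ref{thm:main} gives the centralized rate up to logarithms. For connected $G$, balls of radius $\lfloor\gamma/2\rfloor$ around an independent set of $G_\gamma$ are disjoint. This gives $\alpha\le\max\{1,2M/(\gamma+1)\}$.
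\end{remark}

\begin{remark}(Comparison with a central server).
By \eqref{eq:main}, every clique of $G_\gamma$ attains in the leading term the rate of one learner that plays all of its episodes. If $G_\gamma$ is complete and all agents are always active, this term dominates after $MH^7SA$ steps per agent. The threshold in \cite{fedqes} is $MH^{10}SA$, although that method communicates much less than ours.
\end{remark}

\begin{remark}(On delays).
In \cite{lml} a message travels one hop per step, with $\gamma\le H$, so it may arrive during the next round. To allow for this, update references and blocks one round late. The only change in the proof is that $t_j$ becomes $t_j-1\ge t_j/2$ in the lower bounds on $|B|$, which affects only constants.
\end{remark}

\begin{remark}\label{rem:scope}(Scope of the lower bound).
Theorem~\ref{thm:lower} uses inactive agents. When all agents are always active, the same proof shows that $\sqrt{\alpha MH^3SAK}$ is optimal for $\alpha$ disjoint cliques of equal size, since one learner can simulate each clique. We do not claim optimality for every graph in that case. On a connected graph, active agents might relay information beyond $\gamma$ hops through their choice of actions.
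\end{remark}

\section{Counterexamples for $Q$-learning with Shared Samples}

We now show what goes wrong when shared samples enter the optimistic update directly. In \emph{pooled $Q$-learning}, each agent $j$ starts from $Q_j\equiv H$ and acts greedily. On its $t$-th observed sample of $(h,x,a)$, with reward $r$ and next state $y$, it sets
\begin{equation}\label{eq:pooled}
Q_{j,h}(x,a)\gets(1-\eta_t)Q_{j,h}(x,a)+\eta_t\big(r+V_{j,h+1}(y)+b_{j,t}\big).
\end{equation}
Here $V_{j,h}(x)=\min\{H,\max_aQ_{j,h}(x,a)\}$ and $V_{j,H+1}=0$. We call $r+V_{j,h+1}(y)$ the \emph{target}. Algorithm~1 of \cite{lml} is the case
\begin{equation}\label{eq:lml}
\eta_t=\frac{H+1}{H+t},\qquad b_{j,t}=c\sqrt{\frac{H^3\log(SAHKM/p)}{|\mathcal C_j|\,t}},
\end{equation}
where $\mathcal C_j$ is the clique containing $j$ in a minimum partition of $G_\gamma$ into cliques.

Both examples need only three agents $u,v,m$ such that
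\begin{equation}\label{eq:path}
v\text{ is adjacent in $G_\gamma$ to $u$ and $m$},\qquad u\text{ and }m\text{ are distinct and nonadjacent},\qquad b_{u,t}=b_{v,t}\ \text{ for all } t.
\end{equation}
Under \eqref{eq:lml}, such agents exist whenever $G$ is connected and $1\le\gamma<\operatorname{diam}G$. Indeed, some two cliques of the partition are joined by an edge, and by minimality their union is not a clique. The union therefore contains an induced path on three vertices. Its ends lie in different cliques, so its middle vertex $v$ shares a clique with one end, which we call $u$.

All agents are active in every round below. The proofs need only that a step-$h$ sample is processed before step $h$ of the next round. They therefore also cover delivery at one hop per step when $\gamma<H$.

\subsection{Linear Regret with Three States}

\begin{theorem}\label{thm:linear}\normalfont(Sharing can make regret linear).
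Assume \eqref{eq:path}. Let $H\ge3$ and let $K$ be a multiple of $8$. Let the step sizes $\eta_t\in(0,1]$ be nonincreasing, let the bonuses be nonnegative, and break ties toward the smallest action. There are a deterministic MDP with three states and two actions, and a sequence of initial states, for which pooled $Q$-learning has
\[
\Reg_G\ge\min\Big\{\frac K4,\ \frac1{2\eta_{K/8}}\Big\}.
\]
Under \eqref{eq:lml}, this is at least $K/(16(H+1))$.
\end{theorem}

\begin{proof}
The states are $s,w,o$, and $w$ and $o$ are absorbing. From $s$, action $0$ leads to $w$ and action $1$ leads to $o$. All rewards are $1$, except that $r_2(w,0)=r_2(w,1)=r_H(w,0)=0$. Agents start at $o$ unless stated otherwise.

In each of the first $K/2$ rounds, exactly one of $u$ and $v$ starts at $w$. They observe the same samples at $w$, so their tables at $(H,w)$ agree. We start $u$ at $w$ if this table selects action $0$, and we start $v$ there otherwise. Everything is deterministic, so this sequence can be fixed in advance. Each start of $u$ costs regret $1$. We may thus assume that $v$ starts at $w$ at least $K/4$ times.

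Agent $m$ observes $v$ but not $u$, so it never updates $(H,w,0)$ in these rounds. By backward induction, $V_{m,h}(w)=H$ throughout, for $2\le h\le H$. After round $K/2$, some action $a$ therefore has $Q_{m,2}(w,a)\ge H$ and at least $K/8$ samples.

In the remaining rounds, start $m$ at $s$. Put $\eta=\eta_{K/8}$. Backward induction using action $1$ shows that $V_{m,3}(w)\ge H-2$ at all times. After $l$ further rounds we thus have $Q_{m,2}(w,a)\ge H-2l\eta$. As long as $l\le1/(2\eta)$, every target of $(1,s,0)$ is at least $H$, and so
\[
Q_{m,1}(s,0)\ge H=Q_{m,1}(s,1).
\]
Agent $m$ therefore takes action $0$ at $s$ in at least $\min\{K/2,1/(2\eta)\}$ rounds, and loses at least $1$ in each.
\end{proof}

\subsection{Nearly Linear Regret with Fixed Initial States}

The failure does not depend on changing the initial states. In the next example, $m$ meets a sequence of traps like the one above. While it is caught in one, $v$ fills the others with inflated targets, so that each escape doubles the elapsed time.

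\begin{theorem}\label{thm:fixed}\normalfont(Failure with a fixed joint initial state).
Assume \eqref{eq:path}. Let $H\ge3$, $K\ge4$ and $n=2\lceil\log_2K\rceil$. Suppose that $\eta_t=(H+1)/(H+t)$ and $1\le\sqrt t\,b_{j,t}\le\log_2K$ for all $j,t$. Suppose that ties are broken before each round, either always toward the smallest action or always uniformly at random. There are an MDP with $n+4$ states and $n+1$ actions, and a fixed initial state for each agent, for which pooled $Q$-learning has, with probability at least $1/4$,
\[
\Reg_m\ge\frac K{(256n^5)^{H+1}} .
\]
\end{theorem}

\begin{proof}
Put $q=1/(16n^3)$ and $\varepsilon=(q/(16n^2))^{H+1}=(256n^5)^{-(H+1)}$. The actions are $0,\dots,n$. The states are $s_u,s_v,s_m$ and the absorbing states $o,w_1,\dots,w_n$. Agents $u,v,m$ start at $s_u,s_v,s_m$, and all others start at $o$. The transitions are as follows.
\begin{itemize}
\item From $s_u$, every action leads to each $w_i$ with probability $1/n$.
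\item From $s_v$, every action leads to each $w_i$ with probability $q/n$, and otherwise to $o$.
\item From $s_m$, action $n$ leads to $o$. For $1\le i\le n$, action $i-1$ leads to $w_i$ and is called a \emph{detour}.
\end{itemize}
Detours have reward $1-\varepsilon$, and $r_H(w_i,0)=0$. All other rewards are $1$. It suffices to show that, with probability at least $1/4$, agent $m$ takes a detour in every round.

After $t\ge1$ updates, a table entry is a weighted average of its targets plus bonuses, with weights $\eta_t^l=\eta_l\prod_{l'=l+1}^t(1-\eta_{l'})$. By \cite[Lemma 4.1]{jin}, $t^{-1/2}\le\sum_l\eta_t^l\,l^{-1/2}\le2t^{-1/2}$. The bonuses therefore contribute between $1/\sqrt t$ and $n/\sqrt t$. The first $t_0\ge1$ targets have total weight
\begin{equation}\label{eq:weight}
\prod_{l=t_0+1}^t\frac{l-1}{l+H}=\prod_{l=0}^H\frac{t_0+l}{t+l}\ge\Big(\frac{t_0}t\Big)^{H+1}.
\end{equation}
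Backward induction using action $1$ gives $V_{j,h}(w_i)\ge H-h+1$ at all times. We now define three events.

\emph{Event $E_1$: for every $i$, agent $v$ never plays $(H,w_i,0)$ in a round preceding the first visit of $m$ to $w_i$.} Until that visit, $u$ and $v$ have the same table at $(H,w_i)$. Let $\theta_{k,i}$ be the probability, given the past, that this table selects action $0$ in round $k$. Set $\theta_{k,i}=0$ if $m$ has visited $w_i$ before round $k$. Action $1$ always has value at least $1$, and action $0$ has value at most $n/\sqrt t$ after $t\ge1$ samples. So $u$ plays $(H,w_i,0)$ at most $n^2+1\le2n^2$ times, which gives $\EE\sum_k\theta_{k,i}/n\le2n^2$. Hence
\[
\Pr(E_1^c)\le\EE\sum_{k,i}q\,\theta_{k,i}/n\le2qn^3=1/8 .
\]

\emph{Event $E_2$: for every $i$ and every $k\in[1/\varepsilon,K]$, agent $v$ visits $w_i$ in at least $qk/(2n)$ of the first $k$ rounds.} By Chernoff's bound, $\Pr(E_2^c)\le nK\exp(-q/(8n\varepsilon))\le1/8$.

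\emph{Event $E_3$: action $n$ is not among the first $n/2$ distinct actions that $m$ tries at $s_m$.} Only $m$ visits $s_m$, so its untried actions there are tied at value $H$. Under either tie-breaking rule, $\Pr(E_3)\ge1/2$.

All three events hold with probability at least $1/4$. Assume that they do. Let $k_j$ be the number of rounds completed before $m$ first tries its $j$-th distinct action at $s_m$, with $k_j=\infty$ if it never does. No new action is tried while a tried action has value above $H$. After $t$ plays, a detour has value at least $H-\varepsilon+1/\sqrt t$. Hence $k_2\ge1/\varepsilon$.

Let $2\le j\le n/2$ and $k=k_j<\infty$. By $E_3$, the $j$-th action is a detour, say to $w_i$, and $m$ first visits $w_i$ in round $k+1$. By $E_1$, agent $m$ has not updated $(H,w_i,0)$ before then. Backward induction shows that $V_{m,3}(w_i)=H$ up to that time. All its targets at $(2,w_i)$ from the first $k$ rounds thus equal $H+1$.

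By $E_2$, some action $a$ at $(2,w_i)$ has $t_0\ge qk/(4n^2)$ of these targets. Through round $2k$ this entry receives at most $4k$ samples in all, and its other targets are at least $H-1$. By \eqref{eq:weight},
\[
V_{m,2}(w_i)\ge H-1+2\varepsilon\qquad\text{throughout rounds }k+1,\dots,2k .
\]
In these rounds every target of the $j$-th action exceeds $H$, and so does its value. Therefore $k_{j+1}\ge2k_j$.

It follows that $k_{n/2+1}\ge2^{n/2-1}/\varepsilon\ge K$. Agent $m$ tries at most $n/2$ actions at $s_m$, and by $E_3$ all of them are detours.
\end{proof}

\begin{remark}(Consequence for the earlier bound).
Fix $G$, $H$, any $c>0$ and any $p<1/4$. For large $K$, the bonuses \eqref{eq:lml} satisfy the hypotheses of Theorem~\ref{thm:fixed}, with or without the factor $|\mathcal C_j|$. The regret is then $\Omega(K/\log^{5H+5}K)$ on an MDP with $\mathcal O(\log K)$ states and actions, whereas \cite[Theorem 1]{lml} asserts $\tO(\sqrt K)$. The argument in \cite{lml} applies the single-agent error recursion of \cite{jin} to each agent. That recursion charges the error of each target to the next step of the same agent's episode, which is impossible for a neighbor's sample. Inequality \eqref{eq:rec} is valid for Algorithm~\ref{alg} because its stages contain only the agent's own samples.
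\end{remark}

\section{Conclusion}

Feeding neighbors' samples to optimistic $Q$-learning can turn square-root regret into linear regret, already on a path of three agents. The same samples give the optimal gain when they are used to estimate a reference built from the neighbors' returns. With this change, model-free agents that do not know the network attain group regret $\tO(\sqrt{\alpha(G_\gamma)H^3SAN})$ for large $N$. Under arbitrary participation, no algorithm using these messages does better on any network.

We have not determined the optimal lower-order term, or the best rate on each connected graph when all agents are always active (Remark~\ref{rem:scope}). It would also be useful to know whether references built from shared returns give similar guarantees with function approximation.

\end{document}
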